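\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\oper}{\mathrm{op}}
\DeclareMathOperator{\supp}{supp}
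\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}

\title{A Short Proof of Implicit Regularization in\\ Over-Parameterized Single Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Fan, Yang and Yu on implicit regularization in the high-dimensional single index model. The theorem says that early-stopped gradient descent on an over-parameterized, unpenalized loss estimates a sparse direction at the minimax rate, and at an oracle rate when the signals are strong. We observe that, in each coordinate, the residual divided by the square of the growing weight contracts by a fixed factor at every iteration, beginning with the first. This one inequality replaces the multi-stage analysis of the trajectory, and the theorem then follows from Bernstein's inequality. The ranges of the initialization and the stepsize, the rates, and the success probability are those of the original. In addition, the same argument gives the companion results on variable selection, heavy-tailed data, and low-rank matrices.
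\end{abstract}

\section{Introduction}

Models with more parameters than observations are routinely trained by gradient descent without a penalty, and they often predict well. A common explanation is that the algorithm itself prefers simple solutions, an effect known as implicit regularization \citep{neyshabur2015}. The effect is best understood for quadratic parameterizations. Started near the origin, gradient descent favors low-rank solutions in matrix sensing \citep{gunasekar2017,li2018} and sparse solutions in linear regression \citep{vaskevicius2019,zhao2019}.

\citet{fan2023} carried this theory over to the single index model $Y=f(\langle\xb,\beta^*\rangle)+\epsilon$, in which the link $f$ is unknown and $\beta^*\in\RR^p$ is sparse. From $n$ observations they form a moment estimator $\Phi$ of a multiple of $\beta^*$, and they fit $\wb\odot\wb-\vb\odot\vb$ to $\Phi$ by gradient descent. Their main theorem concerns Gaussian covariates. It states that, throughout an interval of stopping times, the squared error is of order $(s_0\log n+s_1\log p)/n$, where $s_0$ and $s_1$ count the strong and weak signals.

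Most of the original proof is spent on the strong signals. Such a coordinate starts near a saddle point, where its residual hardly decreases, so the residual alone does not contract at a useful rate. The proof therefore treats an escape stage first and then a logarithmic number of stages in which the residual is halved. A second dyadic argument rules out overshooting, and a separate induction controls the null coordinates. This leads to the following question:
\begin{center}
Is there one quantity that measures the progress of gradient descent\\ along the whole trajectory?
\end{center}

In this work, we show that there is. Consider a coordinate with target $\phi\ge0$, value $b_t=w_t^2-v_t^2$, residual $\delta_t=\phi-b_t$, and stepsize $\eta$. One step multiplies $\delta_t$ by at most $e^{-\eta b_t}$ and multiplies $w_t^2$ by at least $e^{\eta\delta_t}$. Either rate can be small, but $b_t+\delta_t=\phi$ at all times. Hence
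\begin{equation}\label{eq:key}
\frac{\delta_{t+1}}{w_{t+1}^2}\le e^{-\eta\phi}\cdot\frac{\delta_t}{w_t^2}\qquad\text{for every }t\ge0.
\end{equation}
Since $w_t$ is bounded, this gives both the escape time and the subsequent linear convergence.

Our contribution is two-fold. First, we prove the main theorem of \citet{fan2023} from one elementary scalar lemma, with no stages and no hitting times. The only outside inputs are Stein's identity and Bernstein's inequality. Second, we deduce from the same lemma their rates for heavy-tailed data and low-rank matrices, together with support and rank recovery.

\subsection{Related Works}

The estimator and the theorems are due to \citet{fan2023}, and we know of no other proof of them. Their construction combines the Hadamard parameterization \citep{hoff2017} with the moment approach to single index models \citep{plan2016,yang2017}. We retain their division of the coordinates into strong, weak and null ones, their diagonalization of the matrix problem, and their way of handling heavy tails. What we replace is the analysis of the dynamics.

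The idea closest to ours is that of \citet{gidel2019}. For a single positive factor, the gradient flow is a logistic equation \citep{saxe2014}, which becomes linear after taking reciprocals. \citet{gidel2019} use this in discrete time and show, in our notation, that $1/w_t^2-1/\phi$ decays geometrically when $v_t\equiv0$. In that case the ratio in \eqref{eq:key} is $\phi$ times their quantity. Thus \eqref{eq:key} extends their device to a difference of two squares started from $b_0=0$.

Furthermore, similar recursions appear in other models. \citet{vaskevicius2019} and \citet{zhao2019} study linear regression under the restricted isometry property, and the former use a growth stage followed by halving stages. \citet{li2021} and \citet{chou2020} consider deeper factorizations. \citet{warmuth2024} analyze closely related updates under an orthogonal design, and \citet{ghosh2026} study early stopping for sparse targets with hard labels. Correlated designs couple the coordinates, and we make no claim about them here. A more detailed comparison is given in \S\ref{sec:compare}.

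\subsection{Notation}

We write $[p]=\{1,\dots,p\}$, and $\odot$ is the entrywise product. For a square matrix $\Ab$, the operator and Frobenius norms are $\|\Ab\|_{\oper}$ and $\|\Ab\|_F$, and $\sym(\Ab)=(\Ab+\Ab^\top)/2$. The sub-Gaussian norm is $\|Z\|_{\psi_2}=\inf\{c>0:\EE e^{Z^2/c^2}\le2\}$. The factor hidden in $\lesssim$ may depend on the quantities declared to be constants, but not on the sample size, the dimension, the sparsity or rank, the initialization, the stepsize, or the time. We assume $n,p,d\ge2$. A minimum over the empty set is $\infty$, and the normalization of the zero vector is zero.

\subsection{Roadmap}

The model and the algorithm are recalled in \S\ref{sec:prelim}. The vector and matrix results are stated in \S\ref{sec:vec} and \S\ref{sec:mat}, discussed in \S\ref{sec:discussion}, and proved in \S\ref{sec:pfvec} and \S\ref{sec:pfmat}. The proof of the main theorem is \S\ref{sec:pfmain}.

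\section{Preliminaries}\label{sec:prelim}

In this section, we recall the model, two standard facts, and the gradient descent updates.

\subsection{High Dimensional Single Index Model}

\begin{definition}[Vector and Matrix SIM]
We observe $n$ i.i.d.\ copies $(\xb_i,y_i)$ of a pair $(\xb,Y)$ with
\[
Y=f(\langle\xb,\beta^*\rangle)+\epsilon,\qquad \EE[\epsilon\mid\xb]=0.
\]
The covariate has a known density $p_0$ with score $S(\xb)=-\nabla\log p_0(\xb)$. In the vector single index model (SIM), $\beta^*\in\RR^p$ has $s$ nonzero entries. In the matrix SIM, $\beta^*\in\RR^{d\times d}$ is symmetric of rank $r$, and the covariate is written $\Xb$. Except in \S\ref{sec:gauss}, the covariate has i.i.d.\ entries and $\beta^*$ has unit Euclidean or Frobenius norm.
\end{definition}

As in \citet{fan2023}, we take $f$ and $p_0$ regular enough for Stein's identity $\EE[g(\xb)S(\xb)]=\EE[\nabla g(\xb)]$ \citep{stein2004} to apply to $g=1$ and $g=f(\langle\cdot,\beta^*\rangle)$. Thus $\EE[S(\xb)]=0$ and
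\begin{equation}\label{eq:stein}
\EE[Y\cdot S(\xb)]=\mu^*\beta^*,\qquad \mu^*:=\EE[f'(\langle\xb,\beta^*\rangle)].
\end{equation}
Throughout, $\mu^*$ is a nonzero constant. For Gaussian covariates we use the following standard bound.

\begin{lemma}[Bernstein's Inequality]\label{lem:bern}
There is an absolute constant $C_0\ge2$ with the following property. If $(y_i,g_i)$, $i\in[n]$, are i.i.d.\ pairs, $\|y_i\|_{\psi_2}\le2K$, and $g_i$ is a centered Gaussian variable with variance at most $\nu^2$, then
\[
\PP\bigg(\Big|\frac1n\sum_{i=1}^ny_ig_i-\EE[y_1g_1]\Big|>C_0K\nu\sqrt{z/n}\bigg)\le2e^{-5z}\qquad\text{for }0<z\le n.
\]
\end{lemma}

Indeed, the centered products have sub-exponential norm at most $A=CK\nu$, so their mean exceeds $Ax$ in absolute value with probability at most $2\exp(-cn\min\{x^2,x\})$, where $C,c>0$ are absolute \citep[Lemma 2.7.7 and Corollary 2.8.3]{vershynin2018}. One takes $x$ to be a large multiple of $\sqrt{z/n}$.

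\subsection{Over-Parameterized Gradient Descent}

Given an estimator $\Phi\in\RR^p$ of $\mu^*\beta^*$, the algorithm of \citet{fan2023} is gradient descent on $\frac14\|\wb\odot\wb-\vb\odot\vb-\Phi\|_2^2$. It starts from $\wb_0=\vb_0=\alpha\mathbf 1$ with $\alpha>0$, sets $\beta_t=\wb_t\odot\wb_t-\vb_t\odot\vb_t$, and updates
\begin{equation}\label{eq:gd}
\wb_{t+1}=\wb_t+\eta(\Phi-\beta_t)\odot\wb_t,\qquad
\vb_{t+1}=\vb_t-\eta(\Phi-\beta_t)\odot\vb_t.
\end{equation}
For a noise level $\lambda>0$ and a signal level $m\in(\lambda,\infty]$, we define the set of stopping times
\begin{equation}\label{eq:window}
\cT(m,\lambda)=\bigg\{t\in\{0,1,2,\dots\}:\ \frac{3\log(1/\alpha)}{\eta(m-\lambda)}\le t\le\frac{\log(1/\alpha)}{2\eta\lambda}\bigg\}.
\end{equation}

\section{Main Results for Over-Parameterized Vector SIM}\label{sec:vec}

For a constant $C_s$, the strong and weak signals are indexed by
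\[
S_0=\big\{j:|\beta_j^*|\ge C_s\sqrt{\log p/n}\big\},\qquad S_1=\big\{j:0<|\beta_j^*|<C_s\sqrt{\log p/n}\big\}.
\]
Let $s_0=|S_0|$, $s_1=|S_1|$ and $s_m=\min_{j\in S_0}|\beta_j^*|$. We assume $\log p\le n$, which is automatic as soon as there is a strong signal; see \S\ref{sec:regime}.

\subsection{Gaussian Design}\label{sec:gauss}

In this subsection, $\xb\sim N(\mu,\Sigma)$ and $\|\Sigma^{1/2}\beta^*\|_2=1$. The score is $S(\xb)=\Sigma^{-1}(\xb-\mu)$, and we run \eqref{eq:gd} with $\Phi=n^{-1}\sum_{i=1}^ny_iS(\xb_i)$.

\begin{assumption}\label{ass:gauss}
There are positive constants $C_{\min}$, $C_{\max}$ and $K$ such that
\begin{itemize}
\item[(a)] the eigenvalues of $\Sigma$ lie in $[C_{\min},C_{\max}]$;
\item[(b)] $\max\{\|f(\langle\xb,\beta^*\rangle)\|_{\psi_2},\|\epsilon\|_{\psi_2}\}\le K$.
\end{itemize}
\end{assumption}

The following is the main theorem of \citet[\S3.1]{fan2023}.

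\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:gauss}, let $M_0=C_0K/\sqrt{C_{\min}}$, $\lambda=M_0\sqrt{\log p/n}$ and $B=|\mu^*|+M_0$, and suppose that
\begin{equation}\label{eq:tuning}
C_s\ge\frac{2M_0}{|\mu^*|},\qquad 0<\alpha\le\frac{M_0^2}{p},\qquad 0<\eta\le\frac1{12B}.
\end{equation}
Then, with probability at least $1-2p^{-1}-2n^{-2}$, every $T_1\in\cT(|\mu^*|s_m,\lambda)$ satisfies
\begin{equation}\label{eq:main}
\|\beta_{T_1}-\mu^*\beta^*\|_2^2+\bigg\|\frac{\beta_{T_1}}{\|\Sigma^{1/2}\beta_{T_1}\|_2}-\frac{\mu^*\beta^*}{|\mu^*|}\bigg\|_2^2
\lesssim\frac{s_0\log n}{n}+\frac{s_1\log p}{n}+p\alpha^2.
\end{equation}
In the high-dimensional regime $n\lesssim p$, the term $p\alpha^2$ can be deleted.
\end{theorem}

The set $\cT(|\mu^*|s_m,\lambda)$ is the original interval of stopping times, with the constants $3$ and $1/2$ in place of the values $21$ and $1/6$ obtained in the original proof. For $\alpha<1$, its endpoints are in the right order once $C_s\ge7M_0/|\mu^*|$. The lower bound on $C_s$ in \eqref{eq:tuning} is also imposed in the original proof. That proof ends with a remainder $2M_0^4/p$, which it discards because $p$ is much larger than $n$. We display the corresponding term $p\alpha^2\le M_0^4/p$, since it cannot be dropped for arbitrary $n$ and $p$; see \S\ref{sec:regime}.

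\begin{theorem}[Variable Selection Consistency]\label{thm:select}
Let $\alpha\le\rho\le(C_s|\mu^*|-2M_0)\sqrt{\log p/n}$, and form $\tilde\beta_{T_1}$ by setting to zero the entries of $\beta_{T_1}$ of magnitude less than $\rho$. On the event and for the times in Theorem \ref{thm:main}, we have $\supp(\tilde\beta_{T_1})\subseteq\supp(\beta^*)$. If moreover $S_1=\emptyset$ and $6B^2\alpha\le\lambda$, then $\sign(\tilde\beta_{T_1})=\sign(\mu^*\beta^*)$.
\end{theorem}

When $n\lesssim p$, the condition $6B^2\alpha\le\lambda$ follows from \eqref{eq:tuning} for all large $p$.

The proof rests on three facts about the $j$-th coordinate of $\beta_t$. It always lies between $0$ and $\Phi_j$, which handles the weak signals. Its magnitude is less than $\alpha^2e^{2\eta|\Phi_j|t}$, which handles the null coordinates and gives the right endpoint in \eqref{eq:window}. By \eqref{eq:key}, its distance from $\Phi_j$ is at most a constant times $\alpha^{-2}e^{-\eta|\Phi_j|t}$, which handles the strong signals and gives the left endpoint. The details are in \S\ref{sec:pfmain}.

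\subsection{General Design}\label{sec:general}

In this subsection, the score and the response may be heavy-tailed.

\begin{assumption}\label{ass:moment}
There is a constant $M$ that bounds the fourth moment of $Y$ and of every entry of the score.
\end{assumption}

Let $\check a=\sign(a)\min\{|a|,\tau\}$ with $\tau=(Mn/\log p)^{1/4}/2$, applied entrywise to vectors. We run \eqref{eq:gd} with $\Phi=n^{-1}\sum_{i=1}^n\check y_i\check S(\xb_i)$.

\begin{theorem}\label{thm:general}
Under Assumption \ref{ass:moment}, let $M_0\ge9\sqrt M$ be a constant, define $\lambda$ and $B$ from $M_0$ as in Theorem \ref{thm:main}, and assume \eqref{eq:tuning}. Then, with probability at least $1-2p^{-2}$, every $T_1\in\cT(|\mu^*|s_m,\lambda)$ satisfies
\[
\|\beta_{T_1}-\mu^*\beta^*\|_2^2+\bigg\|\frac{\beta_{T_1}}{\|\beta_{T_1}\|_2}-\frac{\mu^*\beta^*}{|\mu^*|}\bigg\|_2^2\lesssim\frac{s\log p}{n}+p\alpha^2,
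\]
and the conclusions of Theorem \ref{thm:select} hold. The term $p\alpha^2$ can be deleted when $n\lesssim p$.
\end{theorem}

\section{Main Results for Over-Parameterized Low Rank SIM}\label{sec:mat}

Given a symmetric $\Phi\in\RR^{d\times d}$, the matrix algorithm starts from $\Wb_0=\Vb_0=\alpha\mathbf I$, sets $\beta_t=\Wb_t\Wb_t^\top-\Vb_t\Vb_t^\top$, and updates
\begin{equation}\label{eq:gdmat}
\Wb_{t+1}=\Wb_t+\eta(\Phi-\beta_t)\Wb_t,\qquad\Vb_{t+1}=\Vb_t-\eta(\Phi-\beta_t)\Vb_t.
\end{equation}
For a constant $C_{ms}$, an eigenvalue of $\beta^*$ is called strong if its magnitude is at least $C_{ms}\sqrt{d\log d/n}$, and $r_m$ is the least magnitude of a strong eigenvalue. For a constant $M_m$ specified below, we put $\lambda=M_m\sqrt{d\log d/n}$ and $B=|\mu^*|+M_m$. Throughout this section we assume $d\log d\le n$ and
\[
C_{ms}\ge\frac{2M_m}{|\mu^*|},\qquad0<\alpha\le\frac{M_m^2}{d},\qquad0<\eta\le\frac1{12B}.
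\]

\subsection{Gaussian Design}

Here $\Xb$ has i.i.d.\ $N(0,1)$ entries and $\Phi=\sym(n^{-1}\sum_{i=1}^ny_i\Xb_i)$.

\begin{theorem}\label{thm:mat}
Under Assumption \ref{ass:gauss}-(b), let $M_m=2C_0K$. Then, with probability at least $1-1/(2d)$, every $T_1\in\cT(|\mu^*|r_m,\lambda)$ satisfies
\begin{equation}\label{eq:mat}
\|\beta_{T_1}-\mu^*\beta^*\|_F^2+\bigg\|\frac{\beta_{T_1}}{\|\beta_{T_1}\|_F}-\frac{\mu^*\beta^*}{|\mu^*|}\bigg\|_F^2\lesssim\frac{rd\log d}{n}+d\alpha^2.
\end{equation}
The term $d\alpha^2$ can be deleted when $n\lesssim d^2$.
\end{theorem}

The last condition includes the regime $n=o(d^2)$ of the original proof.

\begin{theorem}[Rank Consistency]\label{thm:rank}
Let $\alpha\le\rho\le(C_{ms}|\mu^*|-2M_m)\sqrt{d\log d/n}$, and form $\tilde\beta_{T_1}$ by setting to zero the eigenvalues of $\beta_{T_1}$ of magnitude less than $\rho$. On the event and for the times in Theorem \ref{thm:mat}, $\tilde\beta_{T_1}$ also satisfies \eqref{eq:mat}, and $\rank(\tilde\beta_{T_1})\le r$. Equality holds if all nonzero eigenvalues of $\beta^*$ are strong and $6B^2\alpha\le\lambda$.
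\end{theorem}

When $n\lesssim d^2$, the condition $6B^2\alpha\le\lambda$ holds for all large $d$.

\subsection{General Design}

Let $\psi(x)=\sign(x)\log(1+|x|+x^2/2)$ be the odd influence function of \citet{catoni2012}. Following \citet{minsker2018}, let $\cH(\Zb,\kappa)$ be the upper right $d\times d$ block of
\[
\frac1\kappa\,\psi\bigg(\kappa\begin{bmatrix}0&\Zb\\ \Zb^\top&0\end{bmatrix}\bigg),
\]
where $\psi$ acts on the eigenvalues. We run \eqref{eq:gdmat} with $\Phi=\sym\big(n^{-1}\sum_{i=1}^n\cH(y_iS(\Xb_i),\kappa)\big)$.

\begin{theorem}\label{thm:matgeneral}
Under Assumption \ref{ass:moment}, let $\kappa=\sqrt{\log(4d)/(ndM)}$ and let $M_m\ge7\sqrt M$ be a constant. Then the conclusions of Theorems \ref{thm:mat} and \ref{thm:rank} hold with probability at least $1-(4d)^{-2}$.
\end{theorem}

\section{Conclusion}

We have reproved the statistical guarantees of \citet{fan2023} for early-stopped gradient descent in over-parameterized single index models. The escape from the origin and the convergence to the target both follow from the contraction \eqref{eq:key}, so the trajectory need not be divided into stages. The four settings differ mainly in the concentration bound for $\Phi$.

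\appendix

\section{Discussion}\label{sec:discussion}

In this section, we compare the proof with earlier ones and comment on the relation between $n$ and $p$.

\subsection{Comparison with Earlier Proofs}\label{sec:compare}

The original proof of Theorem \ref{thm:main} uses four lemmas on the dynamics, for null coordinates, strong signals, weak signals and monotonicity. Two of them locate the iterate in a dyadic interval, and the one for strong signals adds up the times spent in these intervals. Along the way, four separate lower bounds on $p$ are used to absorb terms involving $\alpha$. Lemma \ref{lem:scalar} replaces all of this and needs no relation between $\alpha$ and the target beyond the stepsize condition.

The argument of \citet{vaskevicius2019} has a growth stage and halving stages even for an orthogonal design, and it treats the second factor as an error term. The argument of \citet{gidel2019} has no stages, but it concerns a one-dimensional recursion with a positive starting value. Here $b_0=0$, so $1/b_t$ is not available, and $w_t$ is coupled to $v_t$. The ratio $(\phi-b_t)/w_t^2$ avoids both difficulties. It is finite at $t=0$, and the second factor enters \eqref{eq:residual} with a favorable sign, so it produces no error term.

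\subsection{Sample Size and Dimension}\label{sec:regime}

The standing conditions $\log p\le n$ and $d\log d\le n$ hold whenever there is a strong signal, which the original statements need in order to define $s_m$ and $r_m$. Indeed, by \eqref{eq:stein} and the Cauchy--Schwarz inequality, each entry of $\mu^*\beta^*$ has magnitude at most $M_0$, and in the matrix case each eigenvalue has magnitude at most $M_m$. A strong one has magnitude at least $2\lambda$.

Some upper bound on $n$ is necessary for deleting $p\alpha^2$ from \eqref{eq:main}, whichever positive constants are used in \eqref{eq:window}. To see this, let $f(x)=x$, $\Sigma=\mathbf I$, $\epsilon\sim N(0,1)$ and $\beta^*=(1,0,\dots,0)^\top$. Fix $p\ge3$ and admissible $\alpha<1$ and $\eta$, and let $n\to\infty$. The left endpoint in \eqref{eq:window} stays bounded and the right one diverges, so a fixed integer $T$ is eventually admissible. Now $\beta_{T,1}$ is a fixed polynomial in $\Phi_1$, and $\Phi_1\to1$ in probability. Hence $1-\beta_{T,1}$ tends to the value of $\delta_T$ for $\phi=1$. By \eqref{eq:residual} and \eqref{eq:q} this value is at least $2^{-T}$, because $q_t\le6\eta\le1/2$. Thus the error does not tend to zero, although $\log n/n$ does.

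\section{Proofs of Theoretical Results in \S\ref{sec:vec}}\label{sec:pfvec}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}

The $j$-th coordinate of \eqref{eq:gd} is the following recursion with $\phi=\Phi_j$ and $w_0=v_0=\alpha$:
\begin{equation}\label{eq:scalar}
b_t=w_t^2-v_t^2,\qquad\delta_t=\phi-b_t,\qquad w_{t+1}=(1+\eta\delta_t)w_t,\qquad v_{t+1}=(1-\eta\delta_t)v_t.
\end{equation}
The first lemma below describes this recursion, and the second evaluates its bounds at the times in \eqref{eq:window}. They are proved in \S\ref{sec:pfscalar} and \S\ref{sec:pfwindow}.

\begin{lemma}[Scalar Dynamics]\label{lem:scalar}
If $2\eta(|\phi|+2\alpha^2)\le1$, then for all $t\ge0$ the number $b_t$ lies between $0$ and $\phi$, and
\[
|b_t|<\alpha^2e^{2\eta|\phi|t},\qquad|\phi-b_t|\le|\phi|\,(|\phi|+\alpha^2)\,\alpha^{-2}e^{-\eta|\phi|t}.
\]
\end{lemma}

\begin{lemma}[Entrywise Errors]\label{lem:window}
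Let $\theta,\Phi\in\RR^p$ and $\lambda,B>0$ satisfy $\|\Phi-\theta\|_\infty\le\lambda\le B$ and $\|\theta\|_\infty\le B$. Let $\alpha\le B^2$ and $\eta\le1/(8B)$. Then for $m>\lambda$, $t\in\cT(m,\lambda)$ and $j\in[p]$,
\begin{itemize}
\item[(i)] $|\beta_{t,j}-\theta_j|\le\max\{|\theta_j|,\lambda\}$;
\item[(ii)] $|\beta_{t,j}|<\alpha$ if $\theta_j=0$;
\item[(iii)] $|\beta_{t,j}-\Phi_j|\le6B^2\alpha$ if $|\theta_j|\ge m$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\theta=\mu^*\beta^*$. For a unit vector $\ub$, the variable $\ub^\top S(\xb)$ is a centered Gaussian with variance at most $1/C_{\min}$. Also $\EE Y^2\le\|Y\|_{\psi_2}^2\le4K^2$. So \eqref{eq:stein} and the Cauchy--Schwarz inequality give $\|\theta\|_2\le M_0$. As $|\theta_j|\ge2\lambda$ on $S_0$, we get $4s_0\log p\le n$, and hence $s_0\le n$. By Lemma \ref{lem:bern} with $z=\log p$ and $z=\log n$ and a union bound, the event
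\[
\|\Phi-\theta\|_\infty\le\lambda,\qquad\max_{j\in S_0}|\Phi_j-\theta_j|\le M_0\sqrt{\log n/n}
\]
has probability at least $1-2p^{-4}-2n^{-4}$. On this event Lemma \ref{lem:window} applies with $m=|\mu^*|s_m\ge2\lambda$. Using (iii) on $S_0$, (i) on $S_1$, and (ii) elsewhere, we obtain
\[
\|\beta_{T_1}-\theta\|_2^2\le s_0\Big(M_0\sqrt{\log n/n}+6B^2\alpha\Big)^2+s_1(C_s\mu^*)^2\,\frac{\log p}{n}+p\alpha^2.
\]
Since $s_0\le p$, this bounds the first term of \eqref{eq:main}.

For the second term, any norm $N$ and any vector $\beta$ satisfy
\begin{equation}\label{eq:normalize}
N\bigg(\frac{\beta}{N(\beta)}-\frac{\theta}{N(\theta)}\bigg)\le\frac{|N(\theta)-N(\beta)|+N(\beta-\theta)}{N(\theta)}\le\frac{2N(\beta-\theta)}{N(\theta)}.
\end{equation}
With $N(\beta)=\|\Sigma^{1/2}\beta\|_2$ we have $N(\theta)=|\mu^*|$, so the second term of \eqref{eq:main} is at most $4C_{\max}/(C_{\min}|\mu^*|^2)$ times the first. Finally, if $n\lesssim p$, then $p\alpha^2\le M_0^4/p\lesssim1/n$, which is absorbed because $s_0+s_1\ge1$.
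\end{proof}

\subsubsection{Proof of Lemma \ref{lem:scalar}}\label{sec:pfscalar}

\begin{proof}
Changing the sign of $\phi$ exchanges $w_t$ and $v_t$, so we may assume $\phi\ge0$. Expanding the squares in \eqref{eq:scalar} gives $b_{t+1}=b_t+2\eta\delta_t(w_t^2+v_t^2)+\eta^2\delta_t^2b_t$, that is,
\begin{equation}\label{eq:residual}
\delta_{t+1}=(1-q_t)\delta_t,\qquad q_t=2\eta b_t+\eta^2b_t\delta_t+4\eta v_t^2.
\end{equation}
We claim that $0\le\delta_t\le\phi$ and $0<v_t\le\alpha$ for all $t$. This is true at $t=0$. If it is true at $t$, then $\eta b_t$ and $\eta\delta_t$ lie in $[0,1/2]$, and so
\begin{equation}\label{eq:q}
0\le\eta b_t\le q_t\le2\eta(b_t+\delta_t+2\alpha^2)=2\eta(\phi+2\alpha^2)\le1.
\end{equation}
Thus $0\le\delta_{t+1}\le\delta_t$ and $0<v_{t+1}\le v_t$, which proves the claim. In particular, $0\le b_t\le\phi$ and $b_t<w_t^2\le\phi+\alpha^2$.

Now $1-q_t\le e^{-\eta b_t}$ by \eqref{eq:q}, and $e^x\le(1+x)^2\le e^{2x}$ for $x\in[0,1]$. Therefore
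\[
\delta_{t+1}\le e^{-\eta b_t}\delta_t,\qquad e^{\eta\delta_t}w_t^2\le w_{t+1}^2\le e^{2\eta\phi}w_t^2.
\]
The last inequality yields $b_t<w_t^2\le\alpha^2e^{2\eta\phi t}$. The first two yield \eqref{eq:key}, since $b_t+\delta_t=\phi$. Iterating \eqref{eq:key}, we conclude that
\[
\delta_t\le w_t^2\cdot\frac{\phi}{\alpha^2}\,e^{-\eta\phi t}\le\phi(\phi+\alpha^2)\,\alpha^{-2}e^{-\eta\phi t}.\qedhere
\]
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:window}}\label{sec:pfwindow}

\begin{proof}
The set $\cT(m,\lambda)$ is empty unless $\alpha\le1$, and then $\alpha^2\le\sqrt\alpha\le B$. As $|\Phi_j|\le2B$, Lemma \ref{lem:scalar} applies to each coordinate. Part (i) holds because $\beta_{t,j}$ lies between $0$ and $\Phi_j$. In (ii) we have $|\Phi_j|\le\lambda$, so $|\beta_{t,j}|<\alpha^2e^{2\eta\lambda t}\le\alpha$. In (iii) we have $|\Phi_j|\ge m-\lambda$, so $|\beta_{t,j}-\Phi_j|\le2B\cdot3B\cdot\alpha^{-2}\cdot\alpha^3$.
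\end{proof}

\subsection{Proof of Theorem \ref{thm:select}}\label{sec:pfselect}

\begin{proof}
By Lemma \ref{lem:window}-(ii), each null coordinate has magnitude less than $\alpha\le\rho$ and is removed. Suppose that $6B^2\alpha\le\lambda$ and $j\in S_0$. Then (iii) gives $|\beta_{T_1,j}-\theta_j|\le2\lambda$, while $|\theta_j|\ge\rho+2\lambda$. Hence $\sign(\theta_j)\beta_{T_1,j}\ge\rho$, and the coordinate is kept with the correct sign.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}\label{sec:pfgeneral}

\begin{proof}
Put $\theta=\mu^*\beta^*$. We bound $\|\Phi-\theta\|_\infty$ by the truncation argument of \citet{fan2023}. The product $\check Y\check S(\xb)_j$ lies between $0$ and $YS(\xb)_j$. It equals the latter outside an event of probability at most $2M/\tau^4$, and $\EE[Y^2S(\xb)_j^2]\le M$. By the Cauchy--Schwarz inequality,
\[
|\EE\Phi_j-\theta_j|\le\sqrt2M/\tau^2=4\sqrt2\sqrt{M\log p/n}.
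\]
The mean of $n$ i.i.d.\ centered variables bounded by $A$, with variance at most $M$, has magnitude at most $\sqrt{2Mz/n}+Az/(3n)$ with probability at least $1-2e^{-z}$ \citep[Theorem 2.10]{boucheron2013}. Take $A=2\tau^2$ and $z=3\log p$. By a union bound, with probability at least $1-2p^{-2}$,
\[
\|\Phi-\theta\|_\infty\le\big(4\sqrt2+\sqrt6+1/2\big)\sqrt{M\log p/n}\le\lambda.
\]
Since $\|\theta\|_\infty\le|\mu^*|$, Lemma \ref{lem:window} applies and gives
\[
\|\beta_{T_1}-\theta\|_2^2\le s_0(\lambda+6B^2\alpha)^2+s_1(C_s\mu^*)^2\,\frac{\log p}{n}+p\alpha^2\lesssim s\lambda^2+p\alpha^2.
\]
The normalized bound follows from \eqref{eq:normalize}, and \S\ref{sec:pfselect} applies unchanged. As before, $p\alpha^2\lesssim1/n$ when $n\lesssim p$.
\end{proof}

\section{Proofs of Theoretical Results in \S\ref{sec:mat}}\label{sec:pfmat}

In this section, we write $\Theta=\mu^*\beta^*$. The only property of the data that we use is
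\begin{equation}\label{eq:opevent}
\|\Phi-\Theta\|_{\oper}\le\lambda.
\end{equation}

\subsection{Proof of Theorem \ref{thm:mat}}

\begin{proof}
The unit sphere of $\RR^d$ has a $1/4$-net $\mathcal N$ with at most $9^d$ points, and $\|\Ab\|_{\oper}\le2\max_{\ub\in\mathcal N}|\ub^\top\Ab\ub|$ for symmetric $\Ab$ \citep[\S\S4.2 and 4.4]{vershynin2018}. For a unit vector $\ub$ we have $\ub^\top\Xb_i\ub\sim N(0,1)$. So Lemma \ref{lem:bern} with $z=d\log d$ shows that \eqref{eq:opevent} fails with probability at most $2(9/d^5)^d\le162d^{-10}\le1/(2d)$.

Assume \eqref{eq:opevent}. Write $\Phi=\Qb\diag(\phi_1,\dots,\phi_d)\Qb^\top$ with $\Qb$ orthogonal and $\phi_1\ge\dots\ge\phi_d$, and let $\theta_1\ge\dots\ge\theta_d$ be the eigenvalues of $\Theta$. Weyl's inequality gives $|\phi_j-\theta_j|\le\|\Phi-\Theta\|_{\oper}\le\lambda$. By induction on \eqref{eq:gdmat}, the matrices $\Qb^\top\Wb_t\Qb$ and $\Qb^\top\Vb_t\Qb$ are diagonal, and their $j$-th entries follow \eqref{eq:scalar} with $\phi=\phi_j$. Thus Lemma \ref{lem:window} applies to the eigenvalues. Setting $\Theta'=\Qb\diag(\theta_1,\dots,\theta_d)\Qb^\top$ and summing as in \S\ref{sec:pfgeneral}, we get
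\[
\|\beta_{T_1}-\Theta'\|_F^2\lesssim r\lambda^2+d\alpha^2.
\]
Both $\Theta'$ and $\Theta$ have rank $r$ and lie within $\lambda$ of $\Phi$ in operator norm, so $\|\Theta'-\Theta\|_F^2\le2r(2\lambda)^2$. The triangle inequality and \eqref{eq:normalize} now give \eqref{eq:mat}. If $n\lesssim d^2$, then $d\alpha^2\le M_m^4/d\lesssim d/n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rank}}

\begin{proof}
The claims on the rank follow by applying \S\ref{sec:pfselect} to the eigenvalues. Moreover, Lemma \ref{lem:window}-(ii) gives $\|\tilde\beta_{T_1}-\beta_{T_1}\|_F^2\le r\rho^2+d\alpha^2$. Since $\rho\lesssim\lambda$, the triangle inequality and \eqref{eq:normalize} show that $\tilde\beta_{T_1}$ satisfies \eqref{eq:mat}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:matgeneral}}

\begin{proof}
It suffices to verify \eqref{eq:opevent}. Like \citet{fan2023}, we use Corollary 3.1 of \citet{minsker2018}. It states that, for i.i.d.\ $d\times d$ matrices $\Zb_i$ with $\max\{\|\EE\Zb_1\Zb_1^\top\|_{\oper},\|\EE\Zb_1^\top\Zb_1\|_{\oper}\}\le\nu^2$ and for $x>0$,
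\[
\PP\bigg(\Big\|\frac1n\sum_{i=1}^n\cH(\Zb_i,\kappa)-\EE\Zb_1\Big\|_{\oper}\ge x\bigg)\le4d\exp\big(-n\kappa x+n\kappa^2\nu^2/2\big).
\]
Take $\Zb_i=y_iS(\Xb_i)$, so that $\EE\Zb_1=\Theta$. Each column $\mathbf c_k$ of $S(\Xb)$ has independent centered entries, and hence $\EE(\ub^\top\mathbf c_k)^4\le3M$ for a unit vector $\ub$. Therefore
\[
\ub^\top\EE[\Zb_1\Zb_1^\top]\ub=\sum_{k=1}^d\EE\big[Y^2(\ub^\top\mathbf c_k)^2\big]\le\sqrt3\,dM.
\]
The same holds for rows, so we may take $\nu^2=2dM$. With $x=4\sqrt{dM\log(4d)/n}$, the probability bound equals $(4d)^{-2}$. Finally, $x\le\lambda$ because $\log(4d)\le3\log d$, and symmetrization does not increase the distance to $\Theta$ in operator norm.
\end{proof}

\end{document}
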